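# Belief State Projection in Planar POMDPs: Near-Optimal Control and a log* Horizon Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss in decision quality caused by projecting the belief state of a factored POMDP onto small blocks of variables. Our POMDPs have $n$ variables on a bounded-degree planar network, local actions and dynamics, additive rewards, and a noisy but informative sensor on each variable. Nothing is assumed about mixing or coupling strength. We prove that blocks of size independent of $n$ lose at most $\varepsilon$ per variable, and that a policy of this quality can be computed in near-linear time. The block size is a tower of exponentials whose height is linear in the horizon, and we prove that such a tower is necessary. At constant accuracy, planning takes $O(n\log n)$ operations for horizons up to a small multiple of $\log^* n$, and is NP-hard at horizon $2\log^* n+3$.

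## 1 Introduction

Dynamic Bayes nets give compact descriptions of partially observable Markov decision processes (POMDPs) with many state variables. The belief state is rarely compact, since transitions and observations soon correlate distant variables. Boyen and Koller [2] proposed *projection* as a remedy: keep the marginals of small blocks and treat the blocks as independent.

Poupart and Boutilier [12] argued that projection should be judged by the decisions it induces. A large error in the belief state may be harmless, and a weak correlation may be decisive. They bound the loss of a given scheme by linear programs over the $\alpha$-vectors of a solved POMDP, and search for a scheme with a good bound. Their work leaves open when a good scheme with small blocks *exists*, and how large the blocks must be. They also raise the problem of solving a POMDP in a way that anticipates approximate monitoring.

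The available guarantees do not answer these questions. McAllester and Singh [11] require a small error in the entire belief state, whereas with bounded blocks the KL-divergence typically grows with $n$. They ask for conditions, such as additive local rewards, under which planning is polynomial in $n$. Rebeschini and van Handel [13] obtain filtering bounds independent of $n$ under a strong local mixing condition. Golowich, Moitra and Rohatgi [8] allow arbitrary dynamics, but their running time is quasipolynomial in the number of states, which here is exponential in $n$. Zhang et al. [16] show that local policies are near-optimal in fully observed, weakly interacting networks.

The closest earlier result is that of El Alaoui and Montanari [6] on static estimation. On amenable graphs with randomly revealed labels, they show that posterior marginals can be computed locally for almost every revelation rate. Control raises a further difficulty. Knowledge that affects no small marginal can still tell the agent which experiment to perform, and this effect compounds from stage to stage.

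In this paper we determine how far it compounds in planar POMDPs with horizon $H$ and informative sensors.

* Acting greedily on the projected belief state loses at most $\varepsilon n$, with blocks bounded by a tower of height $O(H)$ (Theorem 6).
* A policy within $\varepsilon n$ of the optimum can be found in near-linear time (Theorem 7). This supplies conditions of the kind sought in [11].
* Blocks smaller than a tower of height about $H/2$ can lose $n/3$, whatever policy uses them. Approximating the optimal value is NP-hard at horizon $2\log^* n+3$ (Theorem 8).

## 2 Factored POMDPs and Belief State Monitoring

### 2.1 Planar POMDPs

Let $G$ be a planar graph on a set $V$ of $n$ *sites*, with degrees at most $\Delta\ge2$. Write $N_r(v)$ for the ball of radius $r$ about $v$, and $N(v)=N_1(v)$. Note that $|N_r(v)|\le\Delta^{r+1}$.

Each site has a state $X_v$, an action component $a_v$, a *display* $D_v$ and a *reading* $Y_v$. Each takes at most $q\ge2$ values. The initial states are independent. Stage $t=1,\dots,H$ proceeds as follows.

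1. The agent observes $Z_v=(D_v,Y_v)$ at every site. The display is a function of $X_v$, possibly constant. The readings are drawn independently from $O_v(\cdot\mid X_v)$.
2. The agent chooses $a=(a_v)$ using its entire history. Each site pays a reward in $[0,1]$ determined by $X_{N(v)}$ and $a_{N(v)}$.
3. The next states are drawn independently from $T_v(\cdot\mid X_{N(v)},a_{N(v)})$.

All tables may vary with the site and stage. The transitions are unrestricted, and may be deterministic. We assume that for some $\sigma\in(0,1)$ every sensor satisfies two conditions.

* **(S1) Noise.** Some output $\bot$ has $O_v(\bot\mid x)\ge\sigma$ for all $x$.
* **(S2) Informativeness.** For each $x$ there is a function $f_x$ with $|f_x|\le1/\sigma$ and $E[f_x(Y_v)\mid X_v=x']=\mathbf 1[x=x']$.

Examples are a bit observed with any error probability in $(0,1/2)$, and a sensor that reveals the state with any probability in $(0,1)$.

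Let $\mu_t$ and $b_t$ be the true belief states before and after the stage-$t$ observation. Every conditional plan has an $\alpha$-vector, which gives its expected reward from each state. Let $Q_t(b,a)$ be the maximum of $b\cdot\alpha$ over plans that begin at stage $t$ with action $a$. Let $V^*$ be the optimal expected total reward.

We use planarity only through separators. For each $s\ge1$, one can find in $O(n\log n)$ time a set of $O(n/\sqrt s)$ sites whose removal leaves components of size at most $s$ [9]. Add the neighbors of these sites and call the result $\mathrm{Sep}(s)$. Then
$$|\mathrm{Sep}(s)|\le cn/\sqrt s,\qquad 1\le c=O(\Delta).$$
The *cells* of a set $S$ are the classes of $V\setminus S$ obtained by linking sites at distance at most 2. If $S\supseteq\mathrm{Sep}(s)$, every cell has at most $s$ sites.

We write $\|\cdot\|$ for total variation distance. Put $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{k+1}(x)=2^{\mathrm{tow}_k(x)}$, and let $\log^* n$ be the least $k$ with $\mathrm{tow}_k(1)\ge n$. A quantity is *elementary* if it is bounded by a tower of absolutely bounded height in the parameters (including $1/\sigma$ and inverse accuracies), independently of $n$.

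### 2.2 Monitoring by Projection

A *scheme* consists of a partition of $V$ into blocks and a damping parameter $\lambda\in[0,1]$. Let $\mathrm{In}(B)$ be the set of sites outside block $B$ that are adjacent to it.

The monitor starts from $\hat\mu_1=\mu_1$. It obtains $\hat b_t$ by conditioning $\hat\mu_t$ on the observation. The distribution $\hat\mu_{t+1}$ is a product over blocks. Its factor on $B$ is obtained by drawing $X_B$ from $\hat b_t$, independently drawing $X_{\mathrm{In}(B)}$ from
$$m_B=(1-\lambda)\,(\hat b_t)_{\mathrm{In}(B)}+\lambda\cdot\text{uniform},$$
and applying the transitions of the sites in $B$. With bounded blocks, an update takes time linear in $n$.

For $\lambda=0$, this propagates $\hat b_t$ exactly and then applies the projection operator of [2, 12]. As in [13], we project before conditioning on the next observation, which keeps the update local.

Let $\mathrm{cut}$ be the number of edges between blocks, and $\Lambda$ the largest number of blocks adjacent to one block. Define
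$$\mathrm{cost}=\begin{cases}\mathrm{cut}\cdot\ln(q/\lambda)&\lambda>0,\\ \mathrm{cut}\cdot(1+\Lambda)^H\ln q&\lambda=0.\end{cases}$$
For fixed $\lambda>0$, separators give every planar network a scheme with connected blocks of size at most $s$ and cost $O(n/\sqrt s)$. On a grid, square blocks have $\Lambda\le4$, so the same holds without damping.

## 3 Error Bounds for Local Marginals

### 3.1 Fields

A *field with seam* $F\subseteq V$ is a random vector $W=(W_v)$, with at most $M\ge2$ values per site, whose law is proportional to
$$\psi(W_F)\prod_v\psi_v(W_{N(v)}).$$
The factors are nonnegative and otherwise arbitrary. The state $X_v$ is a function of $W_v$, and the observations $Z$ are generated from $X$ as above.

The laws of such $X$ are closed under conditioning on an observation. They are also closed under a transition, which multiplies $M$ by $q$. Neither operation changes the seam.

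Our belief states have this form. Fix a history and let $W_v$ be the trajectory of site $v$, so that $M=q^t$. Both $\mu_t$ and $\hat\mu_t$ are marginals of products of initial, transition and observation factors. The two products differ only in the transitions of endpoints of cut edges. So they are fields with the same $\psi_v$ and a common seam, namely these endpoints and their neighbors. Its size satisfies
$$|F|\le2(\Delta+1)\,\mathrm{cut}\le3(\Delta+1)\,\mathrm{cost}.\tag{1}$$

Fields have a Markov property. Let $S\supseteq F$, and for a cell $U$ let $\partial U$ be the sites of $S$ within distance 2 of $U$. Given $W_S$, the pairs $(W_U,Z_U)$ are independent of each other and of $Z_S$. The law of each pair is determined by $W_{\partial U}$ and the factors $\psi_v$. Moreover, $\sum_U|\partial U|\le\Delta^2|S|$.

### 3.2 Locality of the Posterior

The boundary of a typical cell of size $s$ carries $O(\sqrt s)$ bits. Tampering with $O(\sqrt s)$ random readings in the cell changes their law only by a likelihood ratio of bounded second moment. Comparing these two quantities is the Imry–Ma argument, made rigorous for disordered spin systems by Aizenman and Wehr [1] and quantified in [4]. We combine it with the boundary information bound of [6].

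Write $Z^{-u}$ for the observation with the reading $Y_u$ omitted.

**Lemma 1.** *For $\eta\in(0,1)$ there is an elementary $R$ with the following property. For every field with $|F|\le n/R$, there are distributions $\zeta_u$, depending only on $Z^{-u}_{N_R(u)}$, such that*
$$\sum_uE\,\|P(Y_u\mid Z^{-u},W_F)-\zeta_u\|\le\eta n.$$

*Proof.* It suffices to obtain the bound $8\eta n$. Set
$$K=\frac{3c\Delta^2\ln M}{\eta^2},\qquad\Gamma=e^{K^2/\sigma},\qquad J=\Big\lceil\frac{\Gamma\ln q}{\eta^2}\Big\rceil,$$
$$s_0=(3c/\eta)^2,\qquad s_{j+1}=(Ks_j/\eta)^2,\qquad R=\lceil2s_J\rceil.$$
The sets $S_j=F\cup\bigcup_{i=j}^J\mathrm{Sep}(s_i)$ decrease with $j$, and $|S_j|\le3cn/\sqrt{s_j}\le\eta n$.

*Step 1: two scales that agree.* The sum over $u$ of the conditional entropies of $Y_u$ given $(Z^{-u},W_{S_j})$ is nondecreasing in $j$ and lies in $[0,n\ln q]$. Choose $j<J$ at which the next increment is at most $\eta^2n/\Gamma$. Put
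$$e_u=P(Y_u\mid Z^{-u},W_{S_{j+1}}),\qquad e'_u=P(Y_u\mid Z^{-u},W_{S_j}).$$
Pinsker's inequality gives
$$\sum_uE\|e_u-e'_u\|^2\le\eta^2n/\Gamma.\tag{2}$$

From now on, unqualified sums range over $u\notin S_j$, and $U$ denotes the cell of $S_{j+1}$ containing $u$. By the Markov property, $e_u$ is a function of $(W_{\partial U},Z_U^{-u})$. Likewise, $e'_u$ involves at most $s_j$ readings, all in $U$.

*Step 2: the boundary is uninformative after a few erasures.* Give the sites independent uniform labels in $[0,1]$. Let $\mathcal G_u^\theta$ consist of $D_U$, the labels on $U\setminus\{u\}$, and the readings on $U\setminus\{u\}$ whose labels exceed $\theta$. Revealing readings in decreasing order of label, the chain rule gives
$$\sum_{u\in U}\int_0^1I(Y_u;W_{\partial U}\mid\mathcal G_u^\theta)\,d\theta=I(Y_U;W_{\partial U}\mid D_U)\le|\partial U|\ln M.\tag{3}$$
Let $\delta=K/\sqrt{s_{j+1}}=\eta/s_j$. The right sides of (3) sum to at most $\eta^2\delta n$. Hence for some $\theta\le\delta$, the integrands sum to at most $\eta^2n$. Fix this $\theta$ and drop it from the notation. By Pinsker and Cauchy–Schwarz,
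$$\sum_uE\,\|P(Y_u\mid\mathcal G_u,W_{\partial U})-P(Y_u\mid\mathcal G_u)\|\le\eta n.\tag{4}$$

*Step 3: the erasures hardly matter.* Overwrite every reading whose label is at most $\theta$ with $\bot$. Let $\tilde e_u$ and $\tilde e'_u$ be the functions $e_u$ and $e'_u$ evaluated on the overwritten data.

By (S1), the likelihood ratio of the overwritten $(W,Y_U)$ to the original has second moment at most $(1+\theta^2/\sigma)^{s_{j+1}}\le\Gamma$. Cauchy–Schwarz and (2) give
$$\sum_uE\|\tilde e_u-\tilde e'_u\|\le\sum_u\big(\Gamma\,E\|e_u-e'_u\|^2\big)^{1/2}\le\eta n.$$
Also $\tilde e'_u=e'_u$ except with probability at most $\theta s_j\le\eta$. Using (2) once more,
$$\sum_uE\|e_u-\tilde e_u\|\le3\eta n.\tag{5}$$

*Step 4: conclusion.* The distribution $\tilde e_u$ is a function of $(\mathcal G_u,W_{\partial U})$. The conditional expectation of $e_u$ given these variables is $P(Y_u\mid\mathcal G_u,W_{\partial U})$. By convexity, its mean distance from $\tilde e_u$ is at most that of $e_u$. Thus (4) and (5) yield
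$$\sum_uE\|e_u-P(Y_u\mid\mathcal G_u)\|\le7\eta n.$$
Fix labels for which this inequality holds and take $\zeta_u=P(Y_u\mid\mathcal G_u)$. This is allowed because $U\subseteq N_R(u)$. The sites of $S_j$ add at most $\eta n$. Finally, by convexity, replacing $e_u$ with its conditional expectation given $(Z^{-u},W_F)$ cannot increase the error. ∎

Plans depend on joint marginals, so we next pass from one reading to a ball of states.

**Lemma 2.** *For $r\ge1$ and $\eta>0$ there is an elementary $R\ge r$ such that every field with $|F|\le n/R$ satisfies*
$$\sum_vE\,\big\|P(X_{N_r(v)}\mid Z,W_F)-P(X_{N_r(v)}\mid Z_{N_R(v)})\big\|\le\eta n.$$

*Proof.* Let $k=\Delta^{r+1}$. Apply Lemma 1 with accuracy $\eta(\sigma^2/q)^k/(4k)$, and let $\epsilon_u$ be its error term at $u$. Let $R$ be its radius plus $r$.

Fix $C=N_r(v)$. Let $\nu$ be the law of $Y_C$ given $W_F$ and all other observed variables. Let $\nu'$ be its law given only the other observed variables in $N_R(v)$.

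Let $A_u$ be the kernel that resamples coordinate $u$ from its conditional law under $\nu'$, using $\bot$ if that law is undefined. One sweep $A=\prod_{u\in C}A_u$ preserves $\nu'$. By (S1), it reaches the all-$\bot$ vector with probability at least $\sigma^k$ from every starting point. It therefore contracts total variation by $1-\sigma^k$, so
$$\|\nu-\nu'\|\le\sigma^{-k}\|\nu-\nu A\|\le\sigma^{-k}\sum_{u\in C}\|\nu-\nu A_u\|.$$
Furthermore,
$$E\|\nu-\nu A_u\|=E\big\|P(Y_u\mid Z^{-u},W_F)-P(Y_u\mid Z^{-u}_{N_R(v)})\big\|\le2\epsilon_u,$$
since by convexity both distributions are within mean distance $\epsilon_u$ of $\zeta_u$.

Products of the functions in (S2) recover the law of $X_C$ from that of $Y_C$. They increase distances by a factor of at most $(q/\sigma)^k$. Conditioning both laws on $Y_C$ then increases the mean distance by a factor of at most 2. The error at $v$ is thus at most $4(q/\sigma^2)^k\sum_{u\in C}\epsilon_u$. Each $u$ lies in at most $k$ balls, and summing proves the lemma. ∎

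### 3.3 Marginals of the Projected Belief State

The monitor conditions an incorrect prior on data generated by the correct one. We now show that a divergence of up to a small multiple of $n$ can be tolerated.

**Lemma 3.** *For $r\ge1$ and $\eta>0$ there is an elementary $s$ with the following property. Let $\mu,\hat\mu$ be the state laws of two fields that differ only in the seam factor $\psi$, with $|F|\le n/s$ and $\mathrm{KL}(\mu\|\hat\mu)<\infty$. Let $b,\hat b$ be their posteriors given an observation generated from $\mu$. Then*
$$\sum_vE\,\|b_{N_r(v)}-\hat b_{N_r(v)}\|\le3\eta n+\sqrt{sn\,\mathrm{KL}(\mu\|\hat\mu)}.$$

*Proof.* Take $R$ from Lemma 2. Choose $s$ so that $S=F\cup\mathrm{Sep}(s)$ has at most $\min(n/R,\ \eta n/\Delta^{R+1})$ sites.

Let $P$ and $\hat P$ be the two laws of $(W,Z)$. We introduce two more.

* Under $P_1$, draw $Z$ from $P$ and then draw $W$ from $\hat P(\cdot\mid Z)$.
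* Under $P_2$, draw $W_S$ from $P_1$ and then draw everything else from $\hat P(\cdot\mid W_S)$.

The chain rule and data processing give
$$\mathrm{KL}(P_1\|P_2)\le\mathrm{KL}(P_1\|\hat P)=\mathrm{KL}(P_Z\|\hat P_Z)\le\mathrm{KL}(\mu\|\hat\mu).\tag{6}$$

The conditional law $e_v$ of $X_{N_r(v)}$ given $(Z,W_S)$ is the same function under all four laws. The mixture $(P+P_2)/2$ is a field with seam $S$. Applying Lemma 2 to it gives functions $g_v$ of $Z_{N_R(v)}$ such that $d_v=\|e_v-g_v\|$ satisfies
$$\sum_v\big(E_Pd_v+E_{P_2}d_v\big)\le2\eta n.$$

Let $\tau_U$ be the distance between the laws of $(W_S,Z_U)$ under $P_1$ and $P_2$. Under $P_2$, the cells are independent given $W_S$. Superadditivity of divergence from a product measure and Pinsker's inequality give $\sum_U\tau_U^2\le\mathrm{KL}(P_1\|P_2)$.

For all but $\eta n$ sites, $N_R(v)$ lies in a single cell $U$. For such a site, $d_v$ is a function of $(W_S,Z_U)$. Since $\sum_U|U|^2\le sn$, (6) gives
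$$\sum_v\big(E_{P_1}d_v-E_{P_2}d_v\big)\le\eta n+\sum_U|U|\tau_U\le\eta n+\sqrt{sn\,\mathrm{KL}(\mu\|\hat\mu)}.$$

Finally, $b_{N_r(v)}=E_P[e_v\mid Z]$ and $\hat b_{N_r(v)}=E_{P_1}[e_v\mid Z]$. Their mean distances from $g_v$ are at most $E_Pd_v$ and $E_{P_1}d_v$, respectively. ∎

**Lemma 4.** *Under every policy, $E\,\mathrm{KL}(\mu_t\|\hat\mu_t)\le2H\cdot\mathrm{cost}$. In particular, the monitor gives the actual observation positive probability.*

*Proof.* The divergence is initially zero. By the chain rule, conditioning on an observation does not increase its expectation.

For a transition, give each block its own copy of its inputs. The true process copies $X_{\mathrm{In}(B)}$, while the monitor draws it from $m_B$. Both then apply the same kernels. By data processing,
$$\mathrm{KL}(\mu_{t+1}\|\hat\mu_{t+1})\le\mathrm{KL}(b_t\|\hat b_t)+\sum_BE_{b_t}\ln\frac1{m_B(X_{\mathrm{In}(B)})}.$$
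We have $\sum_B|\mathrm{In}(B)|\le2\,\mathrm{cut}$. So for $\lambda>0$, the last sum is at most $2\,\mathrm{cut}\ln(q/\lambda)$.

For $\lambda=0$, it is at most $2\,\mathrm{cut}\ln q$ plus the sum of the divergences between the marginals of $b_t$ and $\hat b_t$ on the sets $\mathrm{In}(B)$. Each block meets at most $\Lambda$ of these sets, and $\hat b_t$ is a product over blocks. Shearer's inequality for divergence [10] therefore bounds that sum by $\Lambda\,\mathrm{KL}(b_t\|\hat b_t)$. Iterating proves both cases. ∎

## 4 Value-Directed Guarantees

### 4.1 Local Plans

Accurate local marginals are useful only if value depends on little else. We establish this by backward induction.

A plan beginning at stage $t$ is *$R$-local* if its first action is fixed and each later $a_v$ depends only on the observations made after stage $t$ in $N_R(v)$. Such a plan consists of one rule per site. A policy for the whole problem is $R$-local if each $a_v$ depends only on observations in $N_R(v)$.

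Under an $R$-local plan, influence travels at most $R+1$ edges per stage. Its $\alpha$-vector therefore has the form
$$\alpha(x)=\sum_v\alpha_v(x_{N_r(v)}),\qquad r=H(R+1),\quad0\le\alpha_v\le H,\tag{7}$$
where $\alpha_v$ depends only on the rules of the sites in $N_r(v)$.

Sums of this kind can be optimized *cell by cell*, as in [9]. Suppose that $\Phi=\sum_v\Phi_v$, where $\Phi_v\in[0,H]$ depends only on the rules in $N_r(v)$. In each cell of $\mathrm{Sep}(s)$, maximize the sum of the terms whose balls lie in that cell. Use fixed rules on the separator. Only balls that meet the separator are neglected, so the loss is at most
$$cH\Delta^{r+1}n/\sqrt s.\tag{8}$$

Let $Q_t^R(b,a)$ be the best value of an $R$-local plan that begins with $a$. In the rest of this section, $\Theta=\Delta+q+1/\sigma+1/\varepsilon$, and constants in tower heights are absolute.

**Theorem 5.** *There is $R\le\mathrm{tow}_{O(H)}(\Theta)$ such that*
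$$Q_t(b,a)\le Q^R_t(b,a)+\varepsilon n$$
*for all $t$ and $a$, whenever $b$ is the state law of a field with $M\le q^t$ and $|F|\le n/R$. Moreover, some $R$-local policy has value at least $V^*-\varepsilon n$.*

*Proof.* We construct $R_H\le R_{H-1}\le\dots\le R_0$ so that the claim holds at stage $t$ with radius $R_t$ and error $(H-t)\varepsilon n/H$. At stage $H$ every plan is local, and we take $R_H=1$.

Suppose $R_{t+1}$ is given, and put $r=H(R_{t+1}+1)$. Fix $b$ and $a$. The next state is generated by a field with the same seam, and so is its posterior $b^z$ given each observation $z$. By induction, continuing with the best $R_{t+1}$-local plan for $b^z$ loses at most $(H-t-1)\varepsilon n/H$. That choice of plan depends on all of $z$, and we must make it local.

Apply Lemma 2 with $\eta=\varepsilon/(4H^2)$, obtaining a radius $R'$. After averaging out $W_F$, it gives functions $g_v$ of $z_{N_{R'}(v)}$ with
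$$\sum_vE\,\|b^z_{N_r(v)}-g_v\|\le\eta n.$$
For an $R_{t+1}$-local plan, put $\Phi=\sum_vg_v\cdot\alpha_v$. By (7), simultaneously for all such plans,
$$|b^z\cdot\alpha-\Phi|\le H\sum_v\|b^z_{N_r(v)}-g_v\|.$$

Maximize $\Phi$ cell by cell, with $s$ chosen so that (8) is at most $\varepsilon n/(2H)$. The additional expected loss is at most
$$2H\eta n+\varepsilon n/(2H)=\varepsilon n/H.$$
The rule chosen at a site depends on $z$ only within distance $2s+R'$. The combined plan is therefore $R_t$-local for $R_t=\lceil2s\rceil+R'\ge R_{t+1}$. A seam of size at most $n/R_t$ satisfies both the induction hypothesis and Lemma 2.

The same step, applied to $\mu_1$ and the first observation, produces the $R_0$-local policy. Each $R_t$ is elementary in $R_{t+1}$, $H$ and $\Theta$. Composing $H$ such bounds gives the stated tower. ∎

Thus, on all belief states reached by either the exact or the projected monitor, the value function is nearly represented by $\alpha$-vectors that are sums of local terms. A factored value function is an input to the methods of [12]. Here one is derived from the model.

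### 4.2 Loss Due to Projection

**Theorem 6.** *There is $L\le\mathrm{tow}_{O(H)}(\Theta)$ such that the following holds for every scheme of cost at most $n/L$. An agent that always chooses an action maximizing $Q_t(\hat b_t,\cdot)$, with ties broken arbitrarily, has expected reward at least $V^*-\varepsilon n$.*

*Proof.* Take $R$ from Theorem 5 with accuracy $\varepsilon/(4H)$, and put $r=H(R+1)$. Take $s$ from Lemma 3 with $M=q^H$ and $\eta=\varepsilon/(16H^2)$. Choose
$$L=\max\{3(\Delta+1)R,\ \ 3(\Delta+1)s,\ \ 2sH/\eta^2\}.$$

By (1), Theorem 5 applies to both $b_t$ and $\hat b_t$. Together with (7), it gives
$$\max_a|Q_t(b_t,a)-Q_t(\hat b_t,a)|\le\frac{\varepsilon n}{4H}+H\sum_v\|(b_t)_{N_r(v)}-(\hat b_t)_{N_r(v)}\|.$$
Apply Lemma 3 conditionally on the history before the stage-$t$ observation. By Lemma 4 and Jensen's inequality, the last sum has expectation at most $4\eta n$. Hence the left side has expectation at most $\varepsilon n/(2H)$.

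Writing $a^t$ for the chosen action, the total loss telescopes to
$$\sum_tE\big[\max_aQ_t(b_t,a)-Q_t(b_t,a^t)\big].$$
Since $a^t$ maximizes $Q_t(\hat b_t,\cdot)$, each term is at most $\varepsilon n/H$. ∎

By Section 2.2, blocks of size $O(L^2)$ meet the hypothesis. Given the parameters, the partition depends only on the graph. It serves every choice of dynamics and rewards.

### 4.3 Solving the POMDP

**Theorem 7.** *A policy of value at least $V^*-\varepsilon n$ can be computed, together with its value, using $O(n\log n)+n\cdot\mathrm{tow}_{O(H)}(\Theta)$ arithmetic operations. The policy is $\mathrm{tow}_{O(H)}(\Theta)$-local.*

*Proof.* By Theorem 5, restricting to $R$-local policies loses at most $\varepsilon n/2$ for a suitable $R$. The value of such a policy is a sum of terms in $[0,H]$, each determined by the rules in a ball of radius $H(R+1)$. Since the initial states are independent, each term can be evaluated by enumeration in its ball.

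Optimize the sum cell by cell, with (8) at most $\varepsilon n/2$. Exhaustive search in one cell takes a number of operations elementary in $R$, $H$ and $\Theta$. ∎

For fixed $\Theta$ and large $n$, the total is $O(n\log n)$ whenever $H$ is at most a sufficiently small absolute multiple of $\log^*n$.

## 5 A Hard Example

We now show that the tower is unavoidable. In our example, knowing one set of secret bits lets the agent learn exponentially many more in two stages. The sensors are unlikely to disclose any given secret.

**Theorem 8.** *The following hold for planar POMDPs with $\Delta=4$ and absolute constants $q$ and $\sigma$.*

*(a) Approximating $V^*$ to within $n/7$ is NP-hard, even when $H\le2\log^*n+3$.*

*(b) For every $k\ge1$ there is an instance with $H=2k+3$ and the following property. For every scheme with connected blocks of size at most $\mathrm{tow}_k(1)/2$, every agent whose stage-$t$ action is a function of $\hat b_t$ loses at least $n/3$.*

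The secrets are stored as in a surface code [5], whose behavior under erasures is governed by percolation [14].

### 5.1 The Network

We reduce from the following problem, which is NP-complete by the tableau construction [3]. We are given an $m\times m$ grid with a constraint at each site on the labels of that site and its neighbors. The label alphabet is fixed. The question is whether all constraints can be satisfied.

Put $w_1=m\ge2$ and $w_{i+1}=\lceil\log_2w_i\rceil$, stopping at $w_h=1$. Set $w_{h+1}=1$ and $H=2h+1=2\log^*m+3$.

A level-$i$ *lane* is a grid rectangle with $w_i$ rows. Its first columns form its *head*. The rest form its *body*, which is $6w_{i+1}^2$ times as long as the head. A level-$i$ *bundle* is a grid made of $6w_i$ lanes side by side.

There is one level-1 bundle, and its lanes have $m\times m$ heads. For $i<h$, divide the body of each level-$i$ bundle into slices of $6w_{i+1}^2$ columns. Each slice is the head of a level-$(i+1)$ bundle. This bundle runs at right angles to its parent, from the parent's first row to its last, and continues into a body of new sites.

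The resulting graph is planar with degrees at most 4, and $n=m^{3+o(1)}$. The total body area grows by a factor of at least 6 per level, so the level-$h$ bodies contain at least $5n/6$ sites. For $i\ge2$, a level-$i$ lane has length $6w_{i-1}^2(1+6w_{i+1}^2)\le168^{w_i}$. The bound $168^{w_i}$ also holds at level 1.

Within a lane, site $(x,y)$ *owns* the forward edge to $(x+1,y)$ and, if $y<w_i$, the transverse edge to $(x,y+1)$. Forward edges from the last column lead to a formal *sink*. All sums of bits are modulo 2. For a vector $s$ of bits on the lane's edges, $\mathrm{div}\,s(v)$ is the sum over the edges at $v$. The *flux* at a column is the sum over its forward edges.

A *lock* is the intersection of a lane's body with the head of a next-level lane. Its edges are the parent-lane edges owned by its sites, except for the transverse edges in its first column. For each of its sites $(x,y)$ with $y<w_i$, it has a *face*. This consists of those edges of the lock that bound the unit square with corners $(x,y)$ and $(x+1,y+1)$.

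### 5.2 The Process

Every reading reveals its site's state with probability $p=10^{-7}$ and is $\bot$ otherwise. Sites hold only the data listed below. Actions that are not listed have no effect.

* **Stage 1.** All states are blank. The agent's action labels each level-1 head, which carries a copy of the constraint problem. Each head site $v$ then draws a fair bit $\beta_v$. This bit is displayed at stage 2 if and only if the constraint at $v$ is satisfied.
* **Stage $2i$.** Each level-$i$ lane holds fresh fair bits $s_e$, stored by the owners of its edges. Its head sites hold bits $\beta_v$, whose sum is the lane's *key*.
* **Stage $2i+1$.** Every site of the lane displays $\beta_v+\mathrm{div}\,s(v)$, with $\beta_v=0$ on the body. The head retains nothing else. The body retains $s$. If $i<h$, it also holds a fresh fair bit $u_e$ for each lock edge, and the agent chooses a bit $a_e$ for each lock edge.
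* **Stage $2i+2$, for $i<h$.** The body displays $s$ and the sum of $u$ over each face, and discards $u$. Each of its sites holds the undisplayed bit
$$\beta_v=\sum_{\text{lock edges }e\text{ owned by }v}u_e(s_e+a_e).$$
These are the head bits of the next level.

At stage $H$, each site in a level-$h$ body pays 1 if its action equals the bit $s_e$ on its forward edge. There are no other rewards. All transitions are local and all alphabets are bounded.

### 5.3 Satisfiable Instances

A satisfying labeling discloses every level-1 key. Suppose the agent knows a lane's key. Summing the displays up to any body column gives the flux of $s$ there.

In each lock, the agent chooses $a$ to have the same flux as $s$ in the first column, and the same divergence in the other columns. Such an $a$ exists, since $s$ is one. Then $d=s+a$ has zero flux in every column of the lock. Put
$$\phi(x,y)=\sum_{y'\le y}d(\text{forward edge at }(x,y')),$$
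so that $\phi(x,0)=\phi(x,w_i)=0$. On a forward edge, $d=\phi(x,y)+\phi(x,y-1)$. On a transverse edge, zero divergence gives $d=\phi(x,y)+\phi(x-1,y)$.

Thus $d$ is the sum of the faces with coefficients $\phi$. Once $s$ and the face sums are displayed, the agent can compute $\sum_eu_ed_e$ for each lock. It therefore learns all keys at the next level. At level $h$ the flux is the bit to be guessed, so the agent collects every reward.

### 5.4 Unsatisfiable Instances

Fix a deterministic policy and condition on the stage-1 observation. Fix a reward site, and consider the chain of bundles that leads to it.

Give each lane in these bundles a *start site*. At level 1, take a site whose constraint is violated. At other levels, take a site in the first column.

Call a site *dark* if its reading is $\bot$ at each of the at most three stages at which it can hold undisplayed bits. Sites are dark independently, with probability at least $1-3p$. A lane is *open* if it has a path of dark sites from its start site to the sink.

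**Most lanes are open.** If a lane of width $w$ is not open, its start site is separated from the sink by a set of non-dark sites that is connected when diagonal steps are allowed [15]. At most $22^j$ connected sets of size $j$ contain a given site. If $j<w$, the start site must lie in the set's bounding box, since otherwise a path could go around the box. With $\xi=66p$, the failure probability is at most
$$\sum_{j\ge1}4j^2\xi^j+w\,168^w\sum_{j\ge w}\xi^j<\frac1{100}.$$

Lanes in one bundle are disjoint. So fewer than half the level-$i$ lanes are open with probability at most $2^{6w_i}100^{-3w_i}=5^{-6w_i}$. The $w_i$ are distinct. Hence, with probability at least $0.98$, at least half the lanes are open at every level, and so is the lane of the reward site.

Condition on a pattern of successful readings for which this holds. Fix a self-avoiding dark path in each open lane.

**Cuts.** Let $l$ be a level-$i$ lane and $l'$ an open level-$(i+1)$ lane. The path of $l'$ crosses their lock. Take the segment that ends at its first visit to the lock's last row and begins at the preceding visit to the lock's first row. In the coordinates of $l$, shift this segment by $(\frac12,\frac12)$ and extend it one step below the first row.

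Let $C(l,l')$ be the set of edges that the shifted segment crosses. These are lock edges owned by sites on the path of $l'$. Every face contains an even number of them. Every path in $l$ from its head to its sink contains an odd number of them. Define
$$\mathrm{err}(l,l')=\sum_{e\in C(l,l')}(s_e+a_e).$$
Call an open lane $l'$ *hidden* if it has level 1, or if $\mathrm{err}(l,l')=1$ for some $l$.

**Flips.** For a hidden lane $l'$ we define a *flip* of the random bits, in two steps.

1. At level 1, complement $\beta$ at the start site. At other levels, take the first $l$ with $\mathrm{err}(l,l')=1$ and complement $u$ on $C(l,l')$. In both cases, $\beta$ changes at an odd number of sites, all on the path of $l'$.
2. For each of these sites, complement the bits $s$ of $l'$ along the path from that site to the sink.

A flip changes only undisplayed bits held at dark sites. It preserves all face sums and all values $\beta_v+\mathrm{div}\,s(v)$. So flipping a level-$i$ lane changes no observation or action through stage $2i+1$. It also leaves the bits $s$ of earlier levels unchanged. In particular, it does not affect which level-$i$ lanes are hidden or how their flips are defined. These flips are therefore commuting, measure-preserving involutions.

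The flip of a level-$i$ lane $l$ complements $\mathrm{err}(l,l')$ for every $l'$, and fixes the error bits of the other level-$i$ lanes. Given the set $\mathcal J$ of hidden level-$i$ lanes, the vector $(\mathrm{err}(l,l'))_{l\in\mathcal J}$ is thus uniform. An open lane at the next level fails to be hidden with probability at most $2^{-|\mathcal J|}$.

If all open level-$i$ lanes are hidden, then $|\mathcal J|\ge3w_i$. By considering the first level at which this fails, the probability that some open lane is not hidden is at most
$$\sum_{i<h}6w_{i+1}8^{-w_i}\le\sum_{w\ge2}6\lceil\log_2w\rceil\,8^{-w}<\frac18.$$

The lane of the reward site is therefore hidden with probability above $4/5$. Its flip complements the bit to be guessed and leaves the guess unchanged. Each reward is thus missed with probability at least $2/5$, and the expected total shortfall is at least $\frac25\cdot\frac56n=n/3$. Together with Section 5.3, this proves Theorem 8(a).

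### 5.5 Small Blocks

For part (b), take $m=\mathrm{tow}_k(1)$ and constraints that always hold. An exact monitor collects every reward. Put the level-1 start sites in the first column.

Through stage 3, a level-1 flip now changes just one observation, the stage-2 display at the start site. The actions at stages 1 and 2 do not affect transitions. So the flip alters $\hat b_2$ only on the block containing the start site. It alters $\hat\mu_3$ only on that block and the adjacent ones.

These blocks are connected and have at most $m/2$ sites, so they lie in the head of the level-1 bundle. At stage 3, the state there consists of displays only, and the flip preserves them. Hence $\hat b_3$ is unchanged, and so is the stage-3 action.

This is all that Section 5.4 requires of level-1 flips. The remainder of that argument applies as written, and the loss is at least $n/3$. ∎

## 6 Extensions

Theorems 5 and 6 hold on every bounded-degree family with separators of size $O(n/\sqrt s)$. So does Theorem 7, apart from the time needed to find the separators. This includes two-dimensional lattices with interactions of any fixed range. Theorem 7 also covers infinite horizons with a fixed discount factor $\gamma$, since truncation at $H$ changes values by at most $n\gamma^H/(1-\gamma)$.

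A weaker conclusion holds in every dimension. A bounded-degree family is *hyperfinite* if, for each $\kappa>0$, deleting $\kappa n$ sites leaves components of bounded size. Let $V^*_\delta$ be the optimal value when each reading is independently replaced by a new erasure symbol with probability $\delta$.

**Theorem 9.** *On a hyperfinite family, assume only (S2). For all $H$, $\varepsilon>0$ and $\delta\in(0,\frac12]$, there is $R$ independent of $n$ such that some $R$-local policy has value at least $V^*_\delta-\varepsilon n$.*

*Proof.* Consider a field with empty seam. Choose $S$ with bounded cells and $2\Delta^2|S|\ln M\le\eta^2\delta n$. By (3), inequality (4) holds for some $\theta\in[\delta/2,\delta]$.

By the Markov property and convexity, this gives Lemma 1, with accuracy $2\eta$, for sensors erased at rate $\theta$. These sensors satisfy (S1) and (S2) with parameter $\min(\delta,\sigma)/2$. So Lemma 2 follows for them as well.

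Now repeat the induction of Theorem 5, comparing optimal plans that use $\delta$-erased readings with local plans that use full readings. At each step, grant the former $\theta$-erased readings for the next stage. This can only help them, since $\theta\le\delta$. The local plan simulates these erasures, and the erasure pattern can be fixed at a favorable value. ∎

The function $x\mapsto V^*_x$ is nonincreasing with values in $[0,Hn]$. Hence $\int_0^{1/2}(V^*_x-V^*_{x+\delta})\,dx\le\delta Hn$. It follows that local policies are within $2\varepsilon n$ of the optimum for all erasure rates in $[0,\frac12]$ outside a set of measure at most $\delta H/\varepsilon$. This is a counterpart for control of the estimation theorem of [6].

## 7 Concluding Remarks

In a planar POMDP with noisy, informative sensors, near-optimal decisions require only correlations of bounded range. In the worst case, the necessary block size is a tower whose height is linear in the horizon. Unless P = NP, no approximation algorithm for the value runs in time $f(H)\,n^{O(1)}$ with $f$ elementary, even at constant accuracy. Frick and Grohe [7] established a similar combination of tractability and non-elementary parameter dependence for model checking.

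Our results are structural, and the worst-case block sizes are far beyond practical use. The guarantee is also additive, so it does not protect a reward earned at only a few sites. Methods that examine the value function of a particular problem, such as those of [12], remain the way to find small schemes in practice. Two questions remain open here: whether damping can be removed for arbitrary planar partitions with small cut, and which restrictions on information-gathering actions reduce the tower to a polynomial.
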